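# A ONE-SWAP PROOF OF MONOTONE REACHABILITY FOR THE BREAKDOWN RADIUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Background knowledge selects part of a Markov equivalence class, and an adjustment set justified by that knowledge can fail when the knowledge is revised. The breakdown radius counts the revisions needed. The main theorem of Anonymous (2026) says that a nearest failure can always be reached by retractions alone. Its proof runs from Chickering's covered-edge theorem through anti-exchange, convex geometries and semimodularity. We prove the theorem without any of these. We take the lexicographically least vertex ordering that the knowledge allows and swap its first two consecutive entries that are out of order. The swap exhibits an orientation that can be retracted on its own, and the theorem follows by counting. The only outside inputs are the standard descriptions of an equivalence class and of a knowledge state.

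## 1 INTRODUCTION

An analyst who estimates a causal effect by adjustment often starts from a *completed partially directed acyclic graph* (CPDAG). They orient some of its undirected edges from background knowledge, close under Meek's rules, and choose an adjustment set $Z$ in the resulting graph $G_0$. Other knowledge would have given other graphs, and $Z$ may be invalid in some of them.

Anonymous (2026), henceforth the *source paper*, orders these graphs by inclusion of the DAGs they represent. The *breakdown radius* is the length of a shortest path, in the covering graph of this order, from $G_0$ to a graph in which $Z$ is invalid. Such a path may add orientations as well as remove them. Theorem 1 of the source paper states that removals suffice, and its exact algorithm rests on this.

The obstacle is that orientations cannot be removed freely, since Meek's rules may restore one that has just been withdrawn. One must show that, on the way to a given failure, some unwanted orientation can always be withdrawn alone. We find it directly in a vertex ordering.

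**Contributions.**

- We show by one adjacent swap that a knowledge state which excludes a DAG of the class can retract a single orientation that this DAG contradicts (Lemma 1).
- We deduce monotone reachability in full, together with the formula for the radius (Theorem 1). The whole proof is Appendix A.2.
- We recover the closed form of the distance, the extension to arbitrary upward-closed failure sets, and anti-exchange (Corollary 1).

Theorem 1 and Corollary 1 are results of the source paper. Our contribution is the proof.

## 2 RELATED WORK

**The breakdown radius.** Taeb et al. (2026) introduced covering-graph distances for graphical models, and the source paper applies them inside one equivalence class. Its proof derives anti-exchange from Chickering's theorem and uses Edelman & Jamison (1985) to show that covers differ by one orientation. It then passes through semimodularity, a projection of paths by joins, and the Jordan–Dedekind chain condition. We also prove that covers differ by one orientation, but obtain this from Lemma 1 and need nothing after it except a count.

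**Moving inside an equivalence class.** Chickering (1995, Theorem 2) joins two equivalent DAGs by covered-edge reversals, reversing each differing edge once. Kočka et al. (2001) construct such a sequence by induction on the number of vertices. Our Lemma 1 could be deduced by following Chickering's sequence until it first leaves a knowledge state. That shortcut would still import his two lemmas: that a suitably chosen edge is covered, and that reversing a covered edge preserves acyclicity and v-structures. Both are proved by case analysis. With orderings, acyclicity is automatic and one inclusion of parent sets excludes new v-structures, so covered edges are never needed.

**Swapping vertices in an ordering.** Bouckaert (1992) studies adjacent swaps of causal orderings. Swapping the leftmost out-of-order pair is the step of insertion sort. It is also the step of Method A of Matzkevich & Abramson (1993), analysed and corrected by Peña (2011), which computes a minimal independence map for a target ordering by covering and reversing arcs. That method is the closest precedent we know for our swap. Pruesse & Ruskey (1993) study transpositions of the basic words of antimatroids, which include the perfect elimination orderings of a chordal graph. What we add is the parent-set argument for the swap and its combination with a lexicographically least ordering.

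## 3 PRELIMINARIES

Fix a CPDAG $\widehat{\mathcal C}$ on $n$ vertices. A *v-structure* is a pair of arrows $a\to b\leftarrow c$ with $a$ and $c$ non-adjacent. The class $[\widehat{\mathcal C}]$ consists of the acyclic orientations of the skeleton of $\widehat{\mathcal C}$ that have exactly its v-structures (Verma & Pearl, 1990). We identify a DAG with its set of arrows, and write $\mathrm{dir}(G)$ for the arrows of a partially directed graph $G$.

**Meek closure.** Let $\mathcal K$ be a set of orientations of edges that are undirected in $\widehat{\mathcal C}$. We use the soundness and completeness of Meek's rules in the following form (Meek, 1995; see also Perković et al., 2017). The set $\mathcal K$ is consistent exactly when some DAG of $[\widehat{\mathcal C}]$ contains it. In that case $G=\mathrm{Meek}(\widehat{\mathcal C},\mathcal K)$ has the skeleton of $\widehat{\mathcal C}$, and the set $[G]$ of DAGs it represents satisfies

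$$[G]=\{D\in[\widehat{\mathcal C}]:\mathcal K\subseteq D\},\qquad \mathrm{dir}(G)=\bigcap_{D\in[G]}D. \tag{1}$$

The source paper assumes the same description throughout its proofs. The *closure orientations* of $G$ are $\mathcal K_G=\mathrm{dir}(G)\setminus\mathrm{dir}(\widehat{\mathcal C})$.

**Adjustment.** Fix a query $(X,Y)$ and a set $Z$. As in the source paper, $Z$ is valid in $G$ exactly when it is a valid adjustment set in every DAG of $[G]$. We say that a graph *fails* when $Z$ is not valid in it. No other property of adjustment is used.

## 4 KNOWLEDGE STATES AND THE BREAKDOWN RADIUS

The two definitions below follow the source paper.

**Definition 1 (States and distance).** A *state* is a graph $\mathrm{Meek}(\widehat{\mathcal C},\mathcal K)$ with $\mathcal K$ consistent. Write $G\preceq H$ when $[G]\subseteq[H]$, and $G\lessdot H$ when $G\prec H$ with no state strictly between them. The *neighbour graph* joins these covering pairs, and $d$ is its shortest-path distance.

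**Definition 2 (Breakdown radius).** For a state $G_0$ in which $Z$ is valid,
$$r_{\mathrm{val}}=\min\{d(G_0,H): H\text{ is a failing state}\},$$
with $r_{\mathrm{val}}=\infty$ if no state fails.

**States as sets of arrows.** Equation (1) gives two facts, which are in substance Lemmas 3 and 2 of the source paper. We derive them here.

**(F1)** *A DAG $D\in[\widehat{\mathcal C}]$ lies in $[G]$ if and only if $\mathrm{dir}(G)\subseteq D$. Also, $G\preceq H$ if and only if $\mathrm{dir}(H)\subseteq\mathrm{dir}(G)$.* The first claim follows from (1) and $\mathcal K\subseteq\mathrm{dir}(G)$. The second follows from the first and the intersection formula.

**(F2)** *The arrow sets of states are exactly the intersections of nonempty families of DAGs from $[\widehat{\mathcal C}]$.* One direction is (1). Conversely, let $S$ be such an intersection. The DAGs of the class that contain $S$ include the given family, so they too intersect in $S$. By (1), $S$ is the arrow set of $\mathrm{Meek}(\widehat{\mathcal C},S\setminus\mathrm{dir}(\widehat{\mathcal C}))$.

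**Retractions.** A *retraction* of $e\in\mathcal K_G$ is a step from a state $G$ to a state $G'$ with $\mathrm{dir}(G')=\mathrm{dir}(G)\setminus\{e\}$. By (F1), every retraction is a covering step $G\lessdot G'$.

**A running example.** We borrow a three-vertex instance from the source paper: $\widehat{\mathcal C}$ is $W-X-Y$, $G_0$ is $W\to X\to Y$, and $Z=\varnothing$. The only failing DAG is $W\leftarrow X\leftarrow Y$, which contradicts both arrows of $G_0$. The arrow $X\to Y$ cannot be retracted first, because $W\to X$ forces it.

## 5 MONOTONE REACHABILITY BY ONE SWAP

All proofs are in Appendix A. The first lemma carries the argument.

**Lemma 1 (One retraction).** *Let $G$ be a state and let $D\in[\widehat{\mathcal C}]\setminus[G]$. Then some arrow of $\mathrm{dir}(G)\setminus D$ can be retracted from $G$.*

To find the arrow, number the vertices along $D$ and take the lexicographically least ordering that $G$ allows. Its first descent is the arrow to retract.

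In the running example, the failing DAG gives the numbers $Y=1$, $X=2$, $W=3$. The only ordering that $G_0$ allows is $(3,2,1)$, and its first descent selects $W\to X$. It matters that the descent is the first: swapping the second would give $(3,1,2)$ and create the v-structure $W\to X\leftarrow Y$.

**Lemma 2 (Covers are retractions).** *If $G\lessdot H$, then $H$ is obtained from $G$ by one retraction.*

**Theorem 1 (Monotone reachability; Anonymous, 2026).** *Suppose $r_{\mathrm{val}}<\infty$. Some sequence of exactly $r_{\mathrm{val}}$ retractions leads from $G_0$ to a failing state, which is therefore a nearest one, and no shorter sequence of retractions reaches a failing state. Moreover,*
$$r_{\mathrm{val}}=\min\{\,|\mathcal K_{G_0}\setminus D| : D\in[\widehat{\mathcal C}]\text{ fails}\,\}. \tag{2}$$

Any path to a state that represents $D$ must discard the arrows that $D$ contradicts, one per step by Lemma 2. Lemma 1 discards them with no step wasted.

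The source paper's accompanying results follow. Write $\mathrm{cl}(S)=\mathcal K_{\mathrm{Meek}(\widehat{\mathcal C},S)}$.

**Corollary 1 (Closed forms, up-sets and anti-exchange).**

*(a) For all states $G,H$, we have $d(G,H)=|\mathcal K_G\triangle\mathcal K_H|$.*

*(b) We have $r_{\mathrm{val}}=\infty$ exactly when $Z$ is valid in $\widehat{\mathcal C}$. Otherwise $r_{\mathrm{val}}\le|\mathcal K_{G_0}|$.*

*(c) Every nonempty upward-closed set of states has a member nearest to $G_0$ that is reached by a shortest path consisting of retractions.*

*(d) Let $H$ be a state, let $S\subseteq\mathcal K_H$ satisfy $\mathrm{cl}(S)=S$, and let $e,f\in\mathcal K_H\setminus S$ be distinct. If $f\in\mathrm{cl}(S\cup\{e\})$, then $e\notin\mathrm{cl}(S\cup\{f\})$.*

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** *Scope.* As in the source paper, the CPDAG is fixed and there are no latent variables. *Computation.* The proof does not improve the worst-case cost of evaluating (2). *Effect scale.* We do not revisit the linear-Gaussian results, although Corollary 1(c) supplies the reachability statement they use.

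**Conclusion.** Monotone reachability comes from one property of orderings: swapping the first descent, relative to another DAG of the class, stays inside the class. Applied to the least ordering that a state allows, this swap removes exactly one unwanted orientation, and repeating the step reaches a nearest failure.

## AI USE STATEMENT

This paper was written by an AI model. Its proofs use no computation and have not been machine-checked.

## A PROOFS

### A.1 WHAT THE ARGUMENT USES

Lemma 1 uses (F1), (F2) and the description of $[\widehat{\mathcal C}]$ by v-structures. Lemma 2 follows from Lemma 1, and Theorem 1 from the two lemmas. Corollary 1 is not needed for the theorem.

Equation (1) only translates states into sets of arrows, and does not by itself give the lemmas. The analogues of (F1) and (F2) hold for the intersections of any family of DAGs on a common skeleton. For the family consisting only of $1\to2\to3$ and $1\leftarrow2\leftarrow3$, every cover removes two arrows at once, so both lemmas are false there. The swap below is what excludes this behaviour in an equivalence class.

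### A.2 THE TWO LEMMAS AND THE THEOREM

*Proof of Lemma 1.* Number the vertices $1,\dots,n$ so that every arrow of $D$ points to the larger number. For an ordering $\sigma$ of the vertices, let $D_\sigma$ be the DAG that directs each edge of the skeleton towards its later endpoint. Choose the lexicographically least $\sigma$ with $D_\sigma\in[G]$; any topological ordering of a member of $[G]$ is a candidate. Since $D\notin[G]$, $\sigma$ is not increasing. Let $x,y$ be its first consecutive entries with $x>y$, and swap them to obtain $\tau$.

We claim that $D_\tau\in[\widehat{\mathcal C}]$. The swap can change only the edge between $x$ and $y$, and on that edge $D_\tau$ agrees with $D$. So $D_\tau\supseteq D_\sigma\cap D$, and no v-structure is lost. The only vertex that can gain a parent is $x$. Every vertex before $x$ in $\tau$ is smaller than $x$, because $\sigma$ increases up to $x$ and $y<x$. Hence
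$$\mathrm{pa}_{D_\tau}(x)\subseteq\mathrm{pa}_D(x),\qquad \mathrm{pa}_{D_\tau}(v)\subseteq\mathrm{pa}_{D_\sigma}(v)\quad(v\ne x).$$
Every v-structure of $D_\tau$ is thus one of $D$ or of $D_\sigma$, which proves the claim.

Since $\tau$ is lexicographically smaller than $\sigma$, we have $D_\tau\notin[G]$. By (F1), $D_\tau$ lacks an arrow of $\mathrm{dir}(G)\subseteq D_\sigma$, and this arrow can only be $x\to y$. Therefore
$$\mathrm{dir}(G)\setminus\{x\to y\}=\mathrm{dir}(G)\cap D_\tau,$$
which is the arrow set of a state by (F2). Finally, $x\to y$ is not in $D$, because $x>y$. In particular it is not in $\mathrm{dir}(\widehat{\mathcal C})$, so it lies in $\mathcal K_G$. □

*Proof of Lemma 2.* Choose $D\in[H]\setminus[G]$. Lemma 1 gives a retraction from $G$ to a state $G'$ that removes an arrow outside $D$, hence outside $\mathrm{dir}(H)$. By (F1), $G\prec G'\preceq H$. Since $H$ covers $G$, we get $H=G'$. □

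*Proof of Theorem 1.* Let $m$ be the right side of (2). It is finite, because a failing state represents a failing DAG.

Let $H$ be any failing state and choose a failing $D\in[H]$. Since $\mathrm{dir}(H)\subseteq D$, a path from $G_0$ to $H$ must remove every arrow of $\mathcal K_{G_0}\setminus D$, and there are at least $m$ of these. By Lemma 2, each step removes at most one arrow. So every path from $G_0$ to a failing state has length at least $m$.

Now choose $D$ attaining $m$. Starting from $G_0$, apply Lemma 1 as long as the current state does not represent $D$. Each retraction removes one of the $m$ arrows outside $D$. By (F1), the process stops after exactly $m$ steps, at a state that represents $D$ and therefore fails. Hence $r_{\mathrm{val}}=m$, and this path of retractions attains it. □

### A.3 THE COROLLARY

*Proof of Corollary 1.* Comparable states of a finite order are joined by a chain of covers. So by Lemma 2, whenever $G\preceq J$, a sequence of $|\mathcal K_G\setminus\mathcal K_J|$ retractions leads from $G$ to $J$.

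(a) Lemma 2 gives $d(G,H)\ge|\mathcal K_G\triangle\mathcal K_H|$. By (F2), there is a state $J$ with $\mathrm{dir}(J)=\mathrm{dir}(G)\cap\mathrm{dir}(H)$. It lies above both $G$ and $H$, and the two sequences of retractions to $J$ have total length $|\mathcal K_G\triangle\mathcal K_H|$.

(b) Some state fails exactly when some DAG of $[\widehat{\mathcal C}]$ fails, that is, when $\widehat{\mathcal C}$ fails. The bound follows from (2).

(c) Let $H$ be a member nearest to $G_0$, and form $J$ from $G_0$ and $H$ as in (a). Since $J\succeq H$, it is also a member. It is reached from $G_0$ by $|\mathcal K_{G_0}\setminus\mathcal K_H|\le d(G_0,H)$ retractions.

(d) Retract from $H$ to the state whose closure orientations are $S$. The arrows $e$ and $f$ are removed at different steps, so some state $J$ on the way contains $S$ and exactly one of them. If $J$ contains $e$, then $\mathrm{cl}(S\cup\{e\})\subseteq\mathcal K_J$ omits $f$, contrary to the hypothesis. So $J$ contains $f$, and $\mathrm{cl}(S\cup\{f\})\subseteq\mathcal K_J$ omits $e$. □
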